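\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lat}[1]{\langle #1\rangle}

\title{Approximation Limits of Composition Theorems\\ for Multiple Differential Privacy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform error with which the $k$-fold composition of $n$ differential privacy (DP) constraints can approximate an $f$-DP composition is studied, for fixed $n$ and growing $k$. For Gaussian DP with a fixed total budget, the optimal error is shown to be $\Theta(k^{-n})$. For $n\ge2$ and a fixed symmetric $f$ whose privacy loss has all moments and satisfies Cram\'er's condition, the error is $\Omega(k^{1-n})$. A quadrature rule attains this order under a Diophantine condition, which holds for almost all values of the loss moments and cannot be dropped for $n=2$. Without the condition, error $k^{3/2-n+o(1)}$ is attainable. In contrast, composing a fixed lower or upper $n$-DP approximation of such an $f$ gives an error that tends to $1$.
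\end{abstract}

\section{Introduction}

This paper asks how closely the composition regions of mechanisms with $n$ differential privacy (DP) constraints \cite{cns,cns2} can approximate an $f$-DP composition \cite{drs}. We prove lower bounds that hold for every choice of the constraints, and we give constructions to compare with them. The answer depends on how many moments of the privacy loss can be matched, and on how well the ratios $\eps_i/\eps_j$ can be approximated by rationals.

\subsection{Multiple DP Constraints and $f$-DP}

A mechanism is $f$-DP if every test between two neighboring databases with type I error $t$ has type II error at least $f(t)$ \cite{drs}. The classical $(\eps,\delta)$-DP guarantee \cite{dmns,dkmmn} corresponds to
$f_{\eps,\delta}(t)=\max\{0,\,1-\delta-e^\eps t,\,e^{-\eps}(1-\delta-t)\}$.
Gaussian DP corresponds to $G_\mu(t)=\Phi(\Phi^{-1}(1-t)-\mu)$, where $\Phi$ is the standard normal distribution function. The exact guarantee for $k$ composed $f$-DP mechanisms is written $f^{\otimes k}$, and $G_\mu^{\otimes k}=G_{\mu\sqrt k}$.

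\begin{definition}[Optimal $n$-DP error]
Let $\cD_n$ be the set of functions $\max_{1\le j\le n}f_{\eps_j,\delta_j}$ with $\eps_j\ge0$ and $\delta_j\in[0,1]$. With $\|\cdot\|$ the supremum norm, let
\[
\cE_n(f,k)=\inf_{g\in\cD_n}\|f^{\otimes k}-g^{\otimes k}\|.
\]
\end{definition}

This norm is also used in \cite{cns2} to compare compositions. By Lemma~\ref{lem:profile}, it equals the largest error in the reported $\delta$ over all $\eps$.

\subsection{Composition Theorems and Their Approximation}

Kairouz et al.\ \cite{kov} determine $g^{\otimes k}$ for one constraint, and Ghazi and Issa \cite{gi} add a total variation constraint. Cadir et al.\ treat two arbitrary constraints in \cite{cns} and any number in \cite{cns2}. To approximate $f^{\otimes k}$, they choose $g\in\cD_n$ below or above $f$, as close to $f$ as possible, and compose it. They assess the resulting accuracy numerically.

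The closest rate we know of is due to Dong et al.\ \cite{drs}. Using Fourier analysis, they show that $f_{\mu/\sqrt k,0}^{\otimes k}$ is within $O(1/k)$ of $G_\mu$, allowing a shift in each coordinate. Edgeworth expansions \cite{zheng,wang} and numerical accountants \cite{glw,dots} also approximate compositions. The former do not produce $n$-DP regions, and the latter gain accuracy by refining a grid, so neither describes what a fixed $n$ can achieve.

The role of arithmetic in the central limit theorem goes back to Esseen \cite{esseen}. Bobkov \cite{bobkov} relates the rate for mixtures of symmetric two-point laws to Diophantine approximation. Dolgopyat and Fernando \cite{df} study the error of Edgeworth expansions for typical finitely supported laws. Mattner and Shevtsova \cite{ms} approximate sums by sums of two-point variables. In our problem the discrete law is optimized, may depend on $k$, and must be a privacy loss distribution.

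\subsection{Our Contributions}

Theorem~\ref{thm:budget} concerns a fixed total Gaussian budget $\mu$. It shows that $\cE_n(G_{\mu/\sqrt k},k)=\Theta(k^{-n})$ for every $n$. Thus the rate $1/k$ is optimal for one constraint, and it remains so when a total variation constraint is added. The double-DP theorem of \cite{cns} reaches $1/k^2$ with explicit parameters, and it can do no better.

The other results concern a fixed $f$, as in the experiments of \cite{cns,cns2}. They require $n\ge2$ and Assumption~\ref{as:f}, which covers the Gaussian and Laplace mechanisms. The approximations of \cite{cns,cns2} then have error tending to $1$ (Proposition~\ref{prop:base}). No choice of constraints has error $o(k^{1-n})$ (Theorem~\ref{thm:lower}). A single $g$, independent of $k$, attains order $k^{1-n}$ under a Diophantine condition, and $k^{3/2-n+o(1)}$ is attainable without it (Theorem~\ref{thm:upper}). For $n=2$, error $O(1/k)$ is attainable along a subsequence if and only if a certain ratio determined by $f$ is irrational (Theorem~\ref{thm:rational}).

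Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:budget} treats a fixed budget, Section~\ref{sec:fixed} treats a fixed mechanism, and Section~\ref{sec:end} discusses what remains open. Longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $n$ and on $\mu$ or $f$, but not on $k$.

\subsection{Hypothesis Testing and Privacy Loss}

Let $f$ be the trade-off function for testing $P_0$ against $P_1$. Its \emph{privacy loss} $L_f\in(-\infty,\infty]$ is $\log(dP_1/dP_0)$ evaluated at a sample from $P_1$. The law of $L_f$ depends only on $f$, and $\PP[L_f<\infty]=f(0)$. The loss of $f^{\otimes k}$ is a sum of $k$ independent copies of $L_f$. For a finite loss, put $\chi_f(t)=\E e^{itL_f}$. The \emph{privacy profile} is
\[
D_f(x)=\sup_{t\in[0,1]}\{1-f(t)-e^xt\},\qquad x\in\R .
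\]
Throughout, $U$ is a standard exponential variable independent of everything else. The next lemma collects known facts; compare \cite{drs,zdw,saddle}.

\begin{lemma}\label{lem:profile}
We have $D_f(x)=\PP[L_f-U>x]$ and $\|f-g\|=\|D_f-D_g\|$. Moreover, $g\le f$ if and only if $D_g\ge D_f$. If both losses are integrable, then
\begin{equation}\label{eq:fourier}
D_f(x)-D_g(x)=\frac1{2\pi}\int_\R e^{-itx}\,\frac{\chi_f(t)-\chi_g(t)}{it(1+it)}\,dt .
\end{equation}
\end{lemma}
\begin{proof}
By the Neyman--Pearson lemma, $D_f(x)=\E(1-e^{x-L_f})_+=\PP[U<L_f-x]$. Since $f$ is convex, continuous and non-increasing, $f(t)=\sup_x\{1-D_f(x)-e^xt\}$. The maps $f\mapsto D_f$ and $D_f\mapsto f$ both reverse order, and neither increases uniform distances. Finally, $L_f-U$ has characteristic function $\chi_f(t)/(1+it)$, so \eqref{eq:fourier} is Fourier inversion.
\end{proof}

\subsection{Mixtures of Randomized Responses}

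Binary randomized response at \emph{level} $\eps$ has loss $\pm\eps$ with probabilities $e^{\pm\eps/2}/(2\cosh(\eps/2))$. A trade-off function is \emph{symmetric} if exchanging $P_0$ and $P_1$ leaves it unchanged. In that case, given $|L_f|=\eps$, the loss is that of randomized response at level $\eps$.

By \cite{cns,cns2}, $\cD_n$ consists exactly of the trade-off functions of the following mechanisms. With probability $\delta$, reveal the hypothesis. Otherwise, draw $j\in\{1,\dots,n\}$ with \emph{weights} $\alpha_j$, announce $j$, and run randomized response at level $\eps_j$. The corresponding constraints are $(\eps_j,\delta_j)$ with
\begin{equation}\label{eq:deltas}
\delta_j=\delta+(1-\delta)\sum_{l=1}^n\alpha_l\,\frac{(e^{\eps_l}-e^{\eps_j})_+}{1+e^{\eps_l}} .
\end{equation}
We order the levels so that $\eps_1\ge\dots\ge\eps_n$. We call $g$ \emph{pure} if $\delta=0$, and write $g^\circ$ for $g$ with $\delta$ set to $0$. With $\tilde\delta=1-(1-\delta)^k$,
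\begin{equation}\label{eq:reveal}
D_{g^{\otimes k}}=\tilde\delta+(1-\tilde\delta)D_{(g^\circ)^{\otimes k}} .
\end{equation}
The log-likelihood ratio of $(g^\circ)^{\otimes k}$ is $\beps\cdot N$. Under either hypothesis, the \emph{count vector} $N\in\Z^n$ is a sum of $k$ independent signed coordinate vectors.

\subsection{Arithmetic of the Levels}

Let $\lat v$ be the distance, in the maximum norm, from a vector $v$ to the nearest integer vector. For a pure $g$ with positive levels, put $\bth=\beps/\eps_1$ and
\[
Q(r)=\min\{q\in\Z_{\ge1}:\lat{q\bth}\le r\},\qquad
I_k(g)=\int_{\pi/(2\eps_1)}^\infty\frac{|\chi_g(t)|^k}{t^2}\,dt .
\]
The integral $I_k(g)$ bounds the effect of discreteness in \eqref{eq:fourier}. The pointwise estimates behind the next lemma follow \cite[Section~6]{bobkov}. Its proof is in Appendix~\ref{app:high}.

\begin{lemma}\label{lem:high}
Let $g\in\cD_n$ be pure, with levels in $(0,B]$ and weights at least $1/B$. With constants depending only on $B$, we have $|\chi_g(t)|\le e^{-c\eps_1^2t^2}$ for $|t|\le\pi/(2\eps_1)$, and
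\begin{equation}\label{eq:high}
I_k(g)\le\frac{C\eps_1}{\sqrt k}\sum_{m\ge1}\frac{e^{-c(m-1)^2}}{Q(2m/\sqrt k)^2}.
\end{equation}
\end{lemma}

We use two consequences. If $\lat{q\bth}\ge cq^{-\tau}$ for all integers $q\ge1$, then $Q(r)\ge(c/r)^{1/\tau}$, so
\begin{equation}\label{eq:high1}
I_k(g)\le C\eps_1k^{-1/2-1/\tau}.
\end{equation}
For arbitrary $\bth$ and $k\ge2$, splitting the sum at $m=\frac12\log k$ gives
\begin{equation}\label{eq:high2}
I_k(g)\le Ck^{-1/2}\bigl(Q(k^{-1/2}\log k)^{-2}+e^{-c\log^2k}\bigr).
\end{equation}

\section{Approximation at a Fixed Privacy Budget}\label{sec:budget}

\subsection{The Optimal Rate}

Here each of the $k$ mechanisms is $G_{\mu/\sqrt k}$-DP, so the target is $G_\mu$. The construction uses the following lemma, proved in Appendix~\ref{app:nodes}.

\begin{lemma}\label{lem:nodes}
Let $Z$ be standard normal. For every $n\ge1$ there are $y_1>\dots>y_n>0$ and $w_1,\dots,w_n>0$ with $\sum_jw_jy_j^{2l}=\E Z^{2l}$ for $0\le l\le n$. For $n\ge2$ they can be chosen so that $\lat{q\,\boldsymbol y/y_1}\ge cq^{-1/(n-1)}$ for all integers $q\ge1$.
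\end{lemma}

\begin{theorem}\label{thm:budget}
Let $n\ge1$ and $\mu>0$.
\begin{enumerate}
\item[(a)] For every $k\ge1$ and every $g\in\cD_n$,
\[
\|g^{\otimes k}-G_\mu\|\ge\frac{\mu e^{-\mu^2}}{128}\,(16k)^{-n}.
\]
\item[(b)] Let $g_k\in\cD_n$ be pure, with levels $\eps_j=\mu y_j/\sqrt k$ and weights $\alpha_j$ proportional to $w_j\cosh(\eps_j/2)$. Then $\|g_k^{\otimes k}-G_\mu\|\le Ck^{-n}$.
\item[(c)] There are $g_k^-\in\cD_n$ with $G_\mu-Ck^{-n}\le(g_k^-)^{\otimes k}\le G_\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (a) here, and (b) and (c) in Appendix~\ref{app:budget}. By the Neyman--Pearson lemma, if the likelihood ratio is constant on an event of null probability $p$, then the trade-off function is affine on an interval of length $p$.

We claim that $g^{\otimes k}$ has such an event with $p\ge\frac14(16k)^{-n/2}$. If $\tilde\delta\ge\frac12$, take the event that the hypothesis is revealed. Otherwise, condition on its complement. Then $\E|N-\E N|_2^2\le k$. By Markov's inequality, with probability at least $\frac12$ the vector $N$ lies in a fixed cube of side $2\sqrt{2k}$. This cube has at most $(2\sqrt{2k}+1)^n\le(16k)^{n/2}$ integer points, so one value of $N$ gives the event.

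With $z=\Phi^{-1}(1-t)$, differentiation gives
\[
G_\mu''(t)=\sqrt{2\pi}\,\mu\,e^{(z+\mu)^2/2-\mu^2}\ge2\mu e^{-\mu^2}.
\]
Take the second difference at the endpoints and midpoint of the affine interval. It vanishes for $g^{\otimes k}$, and it is at least $2\mu e^{-\mu^2}(p/2)^2$ for $G_\mu$. Hence $4\|g^{\otimes k}-G_\mu\|\ge\mu e^{-\mu^2}p^2/2$, which gives (a).
\end{proof}

By part (c), the optimal order is attained by a valid privacy guarantee for the composition.

\begin{remark}\label{rem:lattice}
Suppose all levels belong to $\{0,h,\dots,Mh\}$ for some $h>0$ and integer $M\ge1$. The same proof applies to the integer $\beps\cdot N/h$, whose variance is at most $M^2k$. It gives an error of at least $c/(M^2k)$, with $c$ depending only on $\mu$. The regions of \cite{kov} and \cite{gi} have $M=1$, so they cannot improve on the rate $1/k$.
\end{remark}

\subsection{Example: Two Constraints}

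For $n=2$, take $\boldsymbol y=(\sqrt5,1/\sqrt2)$ and $\boldsymbol w=(1/9,8/9)$. The second and fourth moments are $1$ and $3$. The ratio $y_2/y_1=1/\sqrt{10}$ is a quadratic irrational, so it satisfies the condition of Lemma~\ref{lem:nodes}. By \eqref{eq:deltas}, the constraints are
\[
\eps_1=\mu\sqrt{5/k},\quad\delta_1=0,\qquad
\eps_2=\frac{\mu}{\sqrt{2k}},\quad
\delta_2=\frac{e^{\eps_1/2}-e^{\eps_2-\eps_1/2}}{2\cosh(\eps_1/2)+16\cosh(\eps_2/2)} .
\]
With these parameters, the lower boundary of the region in \cite[Theorem~2]{cns} is at distance $\Theta(k^{-2})$ from $G_\mu$. By Remark~\ref{rem:lattice}, no fixed rational ratio $\eps_2/\eps_1$ gives $o(1/k)$.

\section{Approximation for a Fixed Mechanism}\label{sec:fixed}

\begin{assumption}\label{as:f}
In this section $n\ge2$, and $f$ is symmetric with $f(0)=1$. All moments $m_l=\E L_f^l$ are finite, and Cram\'er's condition $\limsup_{|t|\to\infty}|\chi_f(t)|<1$ holds.
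\end{assumption}

Cram\'er's condition holds whenever $L_f$ has an absolutely continuous component. It implies that $L_f$ has infinite support, and that $\sup_{|t|\ge t_0}|\chi_f(t)|<1$ for every $t_0>0$. We write $\kappa_j(f)$ for the cumulants of $L_f$, and $\sigma^2=\kappa_2(f)$.

The following baseline applies to the approximations of \cite{cns,cns2}, which do not depend on $k$.

\begin{proposition}\label{prop:base}
Under Assumption~\ref{as:f}, if $g\in\cD_n$ satisfies $g\le f$ or $g\ge f$, then $\|f^{\otimes k}-g^{\otimes k}\|\to1$.
\end{proposition}
\begin{proof}
If $g$ is not pure, the difference at $t=0$ is $\tilde\delta\to1$. If $g$ is pure, $D_f-D_g$ is continuous, has constant sign, and is not identically zero. Its integral $\E L_f-\E L_g$ is therefore nonzero. At $x=k(\E L_f+\E L_g)/2$, the law of large numbers sends one composed profile to $0$ and the other to $1$.
\end{proof}

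\subsection{Quadrature of the Privacy Loss}

We therefore give up the pointwise order between $g$ and $f$, and match moments instead.

\begin{lemma}\label{lem:quad}
Under Assumption~\ref{as:f}, the following hold.
\begin{enumerate}
\item[(a)] Exactly one pure $g^*\in\cD_n$ has loss moments $m_1,\dots,m_{2n-1}$. It has $n$ distinct positive levels $\beps^*$ and positive weights.
\item[(b)] For $s\ge1$, no pure member of $\cD_s$ has loss moments $m_1,\dots,m_{2s}$.
\item[(c)] At any $n$ distinct positive levels with positive weights, the map from levels and weights to the first $2n-1$ loss moments has an analytic local inverse. With the first $n-1$ moments held fixed, the map from the other $n$ moments to the levels is a local diffeomorphism.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:quad}, uses the classical theory of Chebyshev systems \cite{ks}. By (a) and (b),
\[
\Lambda=\frac{|\kappa_{2n}(f)-\kappa_{2n}(g^*)|}{(2n)!\,\sigma^{2n}}>0 .
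\]
Let $H_j=(-1)^{j-1}\Phi^{(j)}$. Let $\gamma_n$ be the uniform distance from $H_{2n}$ to the span of $\Phi,H_1,\dots,H_{2n-1}$. These $2n+1$ functions are linearly independent, so $\gamma_n>0$.

\subsection{Lower and Upper Bounds}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:f}, $\displaystyle\liminf_{k\to\infty}k^{n-1}\cE_n(f,k)\ge\gamma_n\Lambda>0$.
\end{theorem}

The competitors may depend on $k$, have $\delta>0$, and place small weights on very large levels. Appendix~\ref{app:lower} first shows that any sequence with error $O(k^{1-n})$ converges to $g^*$. It then shows that the mismatch in the cumulant of order $2n$ cannot be cancelled.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:f} hold.
\begin{enumerate}
\item[(a)] Suppose that for some $c>0$ and $0<\tau<2/(2n-3)$,
\begin{equation}\label{eq:dio}
\lat{q\beps^*/\eps_1^*}\ge cq^{-\tau}\quad\text{for all integers }q\ge1 .
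\end{equation}
Then $k^{n-1}\|f^{\otimes k}-(g^*)^{\otimes k}\|\to\|H_{2n}\|\Lambda$. In particular, $\cE_n(f,k)=\Theta(k^{1-n})$.
\item[(b)] Whether or not \eqref{eq:dio} holds, $\cE_n(f,k)=O(k^{3/2-n}\log^{n+1}k)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Under \eqref{eq:dio}, $g^*$ is asymptotically optimal within the factor $\|H_{2n}\|/\gamma_n$, which does not depend on $f$. Part (b) and Theorem~\ref{thm:lower} give $\cE_{n+1}(f,k)=o(\cE_n(f,k))$ under Assumption~\ref{as:f} alone.

\begin{remark}\label{rem:generic}
Choose $\tau$ strictly between $1/(n-1)$ and $2/(2n-3)$. By the Borel--Cantelli lemma, almost every vector of levels satisfies \eqref{eq:dio}. The moment map is smooth, so \eqref{eq:dio} holds whenever $(m_1,\dots,m_{2n-1})$ lies outside a Lebesgue null set.

Conversely, every pure $g$ with $n$ distinct positive levels and positive weights equals $g^*$ for some $f$. Write $m(\cdot)$ for the first $2n-1$ loss moments. By Lemma~\ref{lem:quad}(c), for small $\eta>0$ there is a pure $g'\in\cD_n$ with $m(g)=\eta\,m(G_1)+(1-\eta)m(g')$. Take for $f$ the mixture of $G_1$ and $g'$ with these weights and the component announced. It satisfies Assumption~\ref{as:f}. In particular, the attainable moment vectors form an open set, and both cases of the next theorem occur.
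\end{remark}

\begin{theorem}\label{thm:rational}
Let Assumption~\ref{as:f} hold with $n=2$. If $\eps_2^*/\eps_1^*$ is irrational, then $\liminf_k k\,\cE_2(f,k)\le\|H_4\|\Lambda$. If it is rational, then $k\,\cE_2(f,k)\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:rational}. In the rational case, the perturbations allowed by moment matching are too small to remove the lattice structure of the composed loss.

\subsection{Example: Gaussian Mechanism}

For almost every fixed $\mu>0$, we have $\cE_2(G_\mu,k)=\Theta(1/k)$. To see this, note that $L_{G_\mu}$ is normal with mean $\mu^2/2$ and variance $\mu^2$. By Lemma~\ref{lem:quad}, the ratio $\eps_2^*/\eps_1^*<1$ is analytic in $\mu$.

Write $\eps_j=\mu^2/2+\mu z_j$. The moment equations become $\sum_j\alpha_jz_j^l=\E Z^l$ for $l=1,2,3$, up to terms that vanish locally in $C^1$ as $\mu\to\infty$. The limiting system has the nonsingular solution $z=(1,-1)$, $\alpha=(\frac12,\frac12)$. By the inverse function theorem and the uniqueness of $g^*$, the ratio tends to $1$, so it is not constant. The preimage of a null set under a nonconstant analytic function is null. Hence \eqref{eq:dio} holds for almost every $\mu$.

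\section{Concluding Remarks}\label{sec:end}

With suitably chosen parameters, the composition formulas of \cite{cns,cns2} become more accurate as $k$ grows. Each further constraint gains exactly one power of $k$, both at a fixed Gaussian budget and for fixed mechanisms satisfying Assumption~\ref{as:f} and \eqref{eq:dio}.

Our errors are additive, and our upper bounds are asymptotic in $k$. They do not give relative accuracy for very small $\delta$. Except in Theorem~\ref{thm:budget}(c), the error must be subtracted from the approximation to obtain a privacy guarantee. When \eqref{eq:dio} fails, a gap of $k^{1/2+o(1)}$ remains between Theorems~\ref{thm:lower} and~\ref{thm:upper}(b).

\appendix

\subsection{Proof of Lemma~\ref{lem:high}}\label{app:high}

Randomized response at level $\eps$ has characteristic function $\cos(t\eps)+i\tanh(\eps/2)\sin(t\eps)$. Its squared modulus is $1-\sin^2(t\eps)/\cosh^2(\eps/2)$. Hence
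\[
|\chi_g(t)|\le1-\sum_j\frac{\alpha_j\sin^2(t\eps_j)}{2\cosh^2(\eps_j/2)}\le e^{-c\lat{t\beps/\pi}^2}.
\]
Looking at the first coordinate gives the bound for $|t|\le\pi/(2\eps_1)$.

For larger $t$, write $t=\pi(q+s)/\eps_1$ with an integer $q\ge1$ and $|s|\le\frac12$. Since $\theta_1=1$ and $0<\theta_j\le1$, the quantity $\lat{(q+s)\bth}$ is at least $|s|$ and at least $\lat{q\bth}-|s|$. It is therefore at least $\max\{|s|,\lat{q\bth}/2\}$. Integrating over $s$ gives
\[
I_k(g)\le\frac{C\eps_1}{\sqrt k}\sum_{q\ge1}q^{-2}e^{-ck\lat{q\bth}^2}.
\]
Two distinct integers $q\ge0$ with $\lat{q\bth}\le r$ differ by at least $Q(2r)$, and $0$ is one such integer. The sum of $q^{-2}$ over the positive ones is thus at most $2Q(2r)^{-2}$. Grouping the terms according to $m-1\le\sqrt k\lat{q\bth}<m$ proves \eqref{eq:high}. \qed

\subsection{Proof of Lemma~\ref{lem:nodes}}\label{app:nodes}

For $n=1$, take $y_1=w_1=1$. Let $n\ge2$. The classical $n$-point Gauss rule for the law of $Z^2$ has nodes $s_1^*>\dots>s_n^*>0$ and weights $w_j^*>0$, and it is exact up to degree $2n-1$.

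Choose a convex open neighborhood $O$ of $s^*$ in which the nodes remain positive and ordered, and in which the unique weights exact up to degree $n-1$ remain positive. The rule with nodes $s\in O$ is exact up to degree $n$ if and only if
\[
F(s):=\E\prod_{j=1}^n(Z^2-s_j)=0 .
\]
We have $F(s^*)=0$ and $\partial_1F(s^*)=-w_1^*\prod_{j>1}(s_1^*-s_j^*)\ne0$. So $F$ takes both signs arbitrarily near $s^*$. The polynomial $\lambda\mapsto F(\lambda s^*)$ is nonzero at $0$, so there is a $\lambda_0$ near $1$ with $\lambda_0s^*\in O$ and $F(\lambda_0s^*)\ne0$. It follows that the open set
\[
O'=\{s\in O:\ \lambda_0s\in O,\ F(s)F(\lambda_0s)<0\}
\]
is nonempty.

A vector $v\in\R^{n-1}$ is \emph{badly approximable} if $\inf_{q\ge1}q^{1/(n-1)}\lat{qv}>0$. Such vectors exist in every dimension \cite[Chapter~II]{schmidt}. Rational translations preserve the property, so they are dense. Choose $s\in O'$ for which $(\sqrt{s_j/s_1})_{j\ge2}$ is badly approximable. By the intermediate value theorem, $F(\lambda s)=0$ for some $\lambda$ between $1$ and $\lambda_0$, and $\lambda s\in O$ by convexity. Take $y_j=\sqrt{\lambda s_j}$. The factor $\lambda$ does not affect the ratios. \qed

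\subsection{Proof of Theorem~\ref{thm:budget}, parts (b) and (c)}\label{app:budget}

It suffices to treat large $k$. For the remaining $k$, enlarge $C$ and take $g_k^-=0$.

\subsubsection{Two-sided error}
Put $h=\mu/\sqrt k$ and $A(z)=\sum_jw_j\cosh(y_jz)$. The choice of weights gives
\[
\chi_{g_k}(t)=\sum_j\alpha_j\frac{\cosh((\frac12+it)\eps_j)}{\cosh(\eps_j/2)}=\frac{A(h(\frac12+it))}{A(h/2)} .
\]
By Lemma~\ref{lem:nodes}, $\omega(z)=\log A(z)-z^2/2$ is analytic near $0$, with $\omega'(z)=O(|z|^{2n+1})$. Also, $\chi_{G_\mu}(t)=e^{\mu^2(it-t^2)/2}$. For a small constant $c_0$ and $|t|\le c_0\sqrt k$, we therefore have $\chi_{g_k}(t)^k=\chi_{G_\mu}(t)e^{R(t)}$, where
\[
|R(t)|=k\bigl|\omega(h(\tfrac12+it))-\omega(h/2)\bigr|\le Ck^{-n}|t|(1+|t|)^{2n+1}.
\]
Decreasing $c_0$ ensures that $|R(t)|\le1+\mu^2t^2/4$ on this range. Since $|e^R-1|\le|R|e^{|R|}$, the range contributes $O(k^{-n})$ to \eqref{eq:fourier}.

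The contribution of $\chi_{G_\mu}$ from $|t|>c_0\sqrt k$ is $O(e^{-ck})$. By Lemma~\ref{lem:high}, so is that of $\chi_{g_k}^k$ from $c_0\sqrt k<|t|\le\pi/(2\eps_1)$. What remains is at most $I_k(g_k)/\pi$. Since $\eps_1=O(k^{-1/2})$, this is $O(k^{-n})$: use \eqref{eq:high1} with $\tau=1/(n-1)$ if $n\ge2$, and \eqref{eq:high} with $Q=1$ if $n=1$. This proves (b).

\subsubsection{A valid guarantee}
Let $d=\|g_k^{\otimes k}-G_\mu\|$ and $p=\Phi(-\mu/2)$, so that $D_{G_\mu}(0)=1-2p$. For large $k$ we have $d\le p$. The profile $D$ of $g_k^{\otimes k}$ then satisfies $1-D(x)\ge p$ for $x\ge0$.

Obtain $g_k^-$ from $g_k$ by choosing $\delta$ so that $\tilde\delta=d/p$. By \eqref{eq:reveal}, the new composed profile satisfies
\[
D+\tilde\delta(1-D)\ge D+d\ge D_{G_\mu}\quad\text{on }[0,\infty).
\]
The profile of any symmetric $f$ satisfies $D_f(-x)=1-e^{-x}+e^{-x}D_f(x)$. So the new profile is at least $D_{G_\mu}$ on all of $\R$. Lemma~\ref{lem:profile} gives $(g_k^-)^{\otimes k}\le G_\mu$, with error at most $d+d/p$. \qed

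\subsection{Proof of Lemma~\ref{lem:quad}}\label{app:quad}

Let $u_l(\eps)$ be the $l$th loss moment of randomized response. It equals $\eps^l$ for even $l$ and $\eps^l\tanh(\eps/2)$ for odd $l$. If $\rho$ is the law of $|L_f|$, then $m_l=\int u_l\,d\rho$. For a nonzero polynomial $p(x)=\sum_{l=0}^Jc_lx^l$,
\[
\sum_{l=0}^Jc_lu_l(\eps)=\frac{p(\eps)e^{\eps/2}+p(-\eps)e^{-\eps/2}}{2\cosh(\eps/2)} .
\]
By Rolle's theorem, the numerator has at most $2J+1$ real zeros, counted with multiplicity. It is even, so it has at most $J$ zeros in $[0,\infty)$, with positive zeros counted with multiplicity. Thus $u_0,\dots,u_J$ is a Chebyshev system.

We use two facts about a continuous Chebyshev system $u_0,\dots,u_J$ on $[0,B]$ and its cone of moment vectors \cite[Chapter~II, Sections~2--3]{ks}.
\begin{itemize}
\item A measure with at most $J/2$ atoms has its moment vector on the boundary of the cone.
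\item If $J=2n-1$, every interior point of the cone is the moment vector of a measure with exactly $n$ atoms, all in $(0,B)$.
\end{itemize}

The vector $(m_0,\dots,m_J)$ is interior to the convex cone generated by $\{(u_l(\eps))_{l\le J}:\eps\ge0\}$. Otherwise, separation would give a nontrivial combination of the $u_l$ that is nonnegative and vanishes on the infinite support of $\rho$. Enclose the vector in the interior of a simplex inside this cone. The vertices involve finitely many levels, so the vector is interior to the cone over $[0,B]$ for all large $B$.

The two facts now give (b) and the existence in (a). The difference of two solutions in (a) is a signed measure on at most $2n$ points that annihilates $u_0,\dots,u_{2n-1}$. By the Chebyshev property it is zero.

For (c), let the weights vary freely and include the moment of order $0$. With $u=(u_0,\dots,u_{2n-1})$, the Jacobian has columns $u(\eps_j)$ and $\alpha_ju'(\eps_j)$. If it were singular, a nontrivial combination of these $2n$ functions would have $n$ double positive zeros, which is impossible. So an analytic local inverse exists.

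Finally, a tangent vector that fixes the levels and the moments of orders $0,\dots,n-1$ satisfies $\sum_j\dot\alpha_ju_l(\eps_j)=0$ for $l<n$. The Chebyshev property forces $\dot\alpha=0$. Hence the derivative of the levels with respect to the last $n$ moments is injective. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsubsection{Comparing two compositions}
Let $g_k\in\cD_n$ be pure with uniformly bounded levels, where $k$ may run along a subsequence. Let $S_k$ and $S_k'$ be the losses of $f^{\otimes k}$ and $g_k^{\otimes k}$. Set
\[
X_k=\frac{S_k-U-km_1}{\sigma\sqrt k},\qquad Y_k=\frac{S_k'-U-km_1}{\sigma\sqrt k},
\]
with characteristic functions $\psi_k$ and $\tilde\psi_k$. By Lemma~\ref{lem:profile}, $\|f^{\otimes k}-g_k^{\otimes k}\|$ is the Kolmogorov distance between $X_k$ and $Y_k$. Define the $k$-dependent quantities
\[
a_j=k^{1-j/2}\,\frac{\kappa_j(f)-\kappa_j(g_k)}{j!\,\sigma^j}\quad(1\le j\le2n),\qquad a=\max_j|a_j| .
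\]
For a small constant $c_0$ and $|t|\le c_0\sqrt k$, Taylor's formula for $\log\chi_f-\log\chi_{g_k}$ gives
\begin{equation}\label{eq:taylor}
\tilde\psi_k(t)=\psi_k(t)e^{-R(t)},\qquad R(t)=\sum_{j=1}^{2n}a_j(it)^j+O(k^{1/2-n}|t|^{2n+1}).
\end{equation}

\begin{lemma}\label{lem:lin}
If $a\to0$, then for a sufficiently small $c_0$,
\begin{equation}\label{eq:low}
\int_{|t|\le c_0\sqrt k}\Bigl|\psi_k(t)-\tilde\psi_k(t)-e^{-t^2/2}\sum_ja_j(it)^j\Bigr|\frac{dt}{|t|}=o(a+k^{1-n}).
\end{equation}
If the levels and weights of $g_k$ are also bounded away from $0$, then
\begin{equation}\label{eq:lin}
\sup_x\Bigl|\PP[X_k>x]-\PP[Y_k>x]-\sum_ja_jH_j(x)\Bigr|\le o(a+k^{1-n})+I_k(g_k).
\end{equation}
\end{lemma}
\begin{proof}
Let $|t|\le c_0\sqrt k$. The terms of $R$ of order at least $3$, including the remainder, total at most $Cc_0t^2$. The first two total at most $a(|t|+t^2)$. For small $c_0$ and large $k$, we thus have $|R|\le1+t^2/8$ and $|\psi_k|\le e^{-t^2/4}$. Moreover,
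\[
|R|\le C(a+k^{1-n})|t|(1+|t|)^{2n},\qquad|1-e^{-R}-R|\le|R|^2e^{|R|},
\]
and $\psi_k(t)\to e^{-t^2/2}$. After division by $a+k^{1-n}$, the integrand in \eqref{eq:low} therefore tends to $0$ pointwise and is at most $C(1+|t|)^{4n+1}e^{-t^2/8}$. Dominated convergence proves \eqref{eq:low}.

For \eqref{eq:lin}, use \eqref{eq:fourier} and $H_j(x)=\frac1{2\pi}\int e^{-itx}(it)^{j-1}e^{-t^2/2}dt$. On $|t|>c_0\sqrt k$, the Gaussian terms contribute $O(e^{-ck})$. So does $\psi_k$, by Cram\'er's condition. By Lemma~\ref{lem:high}, $\tilde\psi_k$ contributes at most $O(e^{-ck})+I_k(g_k)$.
\end{proof}

\subsubsection{Part (a)}
For $g_k=g^*$, only $a_{2n}$ is nonzero, and $|a_{2n}|=\Lambda k^{1-n}$. By \eqref{eq:high1} and $1/\tau>n-3/2$, we have $I_k(g^*)=o(k^{1-n})$. The claim follows from \eqref{eq:lin}.

\subsubsection{Part (b)}
We perturb $g^*$ at random. For $x\in[0,b]^n$, let $g_x\in\cD_n$ be the pure function near $g^*$ whose loss moments are $m_l$ for $l<n$, and $m_{2n-j}+x_j$ in order $2n-j$ for $1\le j\le n$. By Lemma~\ref{lem:quad}(c), for a small constant $b$ this is well defined and $x\mapsto\beps(x)$ is bi-Lipschitz. For some $B$, all levels lie in $[1/B,B]$ and all weights are at least $1/B$.

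Let $k$ be large, and put
\[
r=\frac{\log k}{\sqrt k},\qquad T=k^{(2n-3)/4},\qquad b_1=b,\qquad b_j=r^{j-1}\log^2k\quad(2\le j\le n).
\]
Draw $x$ uniformly from $\prod_j[0,b_j]$. The $b_j$ decrease, and a cumulant is a polynomial in the moments up to its order. So the cumulant of order $2n-j$ changes by $O(b_j)$ for $1\le j\le n$. Lower cumulants do not change, and $a_{2n}=O(k^{1-n})$. Hence, for every such $x$,
\begin{equation}\label{eq:asize}
a=O(k^{3/2-n}\log^{n+1}k).
\end{equation}

Fix $t\ge1/B$, and split the event $\lat{t\beps(x)}\le2r$ according to the nearest integer vector. Each piece has diameter at most $Cr/t$, and distinct pieces are at least $c/t$ apart. There are thus at most $C\prod_j\max\{1,tb_j\}$ pieces, each of probability at most $C\prod_j\min\{1,r/(tb_j)\}$. Therefore
\[
\PP[\lat{t\beps(x)}\le2r]\le C\prod_{j=1}^n\frac{\max\{1,tb_j\}}{\max\{1,tb_j/r\}}\le Cr\Bigl(\frac1{t\log^2k}+r^{n-1}\Bigr).
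\]
In the last step, the factor $j=1$ is $O(r)$. The other factors telescope to $\max\{1,tr^{n-1}\log^2k\}/(t\log^2k)$.

Integrate over $t\in[1/B,2BT]$. Since $r^{n-1}T\to0$, the expected length of the set of such $t$ with $\lat{t\beps(x)}\le2r$ is $o(r)$. Fix an $x$ for which this length is less than $r/B$. If some integer $1\le q\le T$ had $\lat{q\bth}\le r$, the set would contain $[q/\eps_1,(q+r)/\eps_1]$, whose length is at least $r/B$. Hence $Q(r)>T$, and \eqref{eq:high2} gives $I_k(g_x)=O(k^{1-n})$. Now \eqref{eq:lin} and \eqref{eq:asize} prove (b). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

If the limit inferior is infinite, there is nothing to prove. Otherwise, choose a subsequence of $k$ and $g_k\in\cD_n$ such that $d_k=\|f^{\otimes k}-g_k^{\otimes k}\|$ satisfies
\[
k^{n-1}d_k\to\liminf_{l\to\infty}l^{n-1}\cE_n(f,l)<\infty .
\]
Evaluating the two trade-off functions at $0$ shows that $\tilde\delta\le d_k$. Define $X_k,Y_k,\psi_k,\tilde\psi_k,a_j$ as in Appendix~\ref{app:upper}, using the pure parts $g_k^\circ$. We do not yet know that their levels are bounded.

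By \eqref{eq:reveal}, the Kolmogorov distance between $X_k$ and $Y_k$ is at most $2d_k$. Integration by parts gives, for every bounded absolutely continuous $w$,
\begin{equation}\label{eq:test}
|\E w(X_k)-\E w(Y_k)|\le2d_k\int_\R|w'| .
\end{equation}

\subsubsection{From the composition to one mechanism}
The moments of $X_k$ of each order are bounded in $k$. Hence $\PP[|X_k|>k^{1/4}]=O(k^{1-n})$, and the Kolmogorov bound gives the same for $Y_k$. Apply \eqref{eq:test} to $e^{itx}$ with $x$ clipped to $[-k^{1/4},k^{1/4}]$. This yields $|\psi_k-\tilde\psi_k|=O(k^{5/4-n})=o(1)$ uniformly on $[-1,1]$.

On this interval $|\psi_k|$ is bounded away from $0$, and $\tilde\psi_k/\psi_k$ is the $k$th power of $\chi_{g_k^\circ}/\chi_f$ at $t/(\sigma\sqrt k)$. Taking the continuous logarithm that vanishes at $0$, we obtain
\begin{equation}\label{eq:onestep}
|\chi_{g_k^\circ}(t)-\chi_f(t)|=O(k^{1/4-n})\quad\text{uniformly for }|t|\le1/(\sigma\sqrt k).
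\end{equation}

\subsubsection{Convergence to $g^*$}
Let $L'$ be the loss of $g_k^\circ$, let $\rho_k$ be the law of $|L'|$, and put $h_k=1/(2n\sigma\sqrt k)$. Expanding powers of the sine into exponentials, \eqref{eq:onestep} gives
\begin{equation}\label{eq:sines}
|\E\sin^l(hL')-\E\sin^l(hL_f)|\le Ck^{1/4-n}\qquad(0\le h\le h_k,\ 0\le l\le2n).
\end{equation}
First take $l=2n$, for which $\E\sin^{2n}(hL_f)=O(k^{-n})$. If $|x|\ge1/h_k$, the average of $\sin^{2n}(hx)$ over $h\in[0,h_k]$ is at least a positive constant. Averaging \eqref{eq:sines} therefore gives
\[
\rho_k((1/h_k,\infty))=O(k^{1/4-n})=o(h_k^{2n-1}).
\]
Next take $h=h_k$ and $l\le2n-1$, and divide \eqref{eq:sines} by $h_k^l$. The levels above $1/h_k$ are negligible by the last display, and $h_k^{-l}\E\sin^l(h_kL_f)\to m_l$. Thus
\begin{equation}\label{eq:moments}
\int_{[0,1/h_k]}u_l(\eps)\Bigl(\frac{\sin h_k\eps}{h_k\eps}\Bigr)^l\rho_k(d\eps)\to m_l\qquad(0\le l\le2n-1).
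\end{equation}

The ratio in parentheses lies in $[\sin1,1]$ and tends to $1$ locally uniformly. By the case $l=2n-1$, the restrictions of $\rho_k$ to $[0,1/h_k]$ have bounded moments of order $2n-1$. So $(\rho_k)$ is tight. By uniform integrability, every subsequential limit integrates $u_l$ to $m_l$ for $l\le2n-2$.

Such a limit has at most $n$ atoms, and Lemma~\ref{lem:quad}(b) with $s=n-1$ shows that it has exactly $n$. Consequently, all $n$ levels and weights of $\rho_k$ converge along that subsequence. Then \eqref{eq:moments} also passes to the limit for $l=2n-1$. By the uniqueness in Lemma~\ref{lem:quad}(a), the levels and weights of $g_k^\circ$ converge to those of $g^*$.

In particular, the levels are bounded, $a_j\to0$ for $j\ge2$, and $k^{n-1}|a_{2n}|\to\Lambda$. In \eqref{eq:taylor} we have $R(1)\to0$ by \eqref{eq:onestep}, so $a_1\to0$ as well. Hence Lemma~\ref{lem:lin} applies.

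\subsubsection{The remaining cumulant cannot be cancelled}
Let $M_k=\max\{a,\tilde\delta\}$, so that $a+k^{1-n}=O(M_k)$. Pass to a subsequence on which $a_j/M_k\to\beta_j$ and $\tilde\delta/M_k\to\beta_0$. These limits are not all zero. By \eqref{eq:reveal}, $d_k=\|V_k\|$, where
\[
V_k(x)=\PP[X_k>x]-\PP[Y_k>x]-\tilde\delta\,\PP[Y_k\le x].
\]
Let $K_T$ be the probability density with characteristic function $(1-|t|/T)_+$, and let $V=\sum_{j=1}^{2n}\beta_jH_j-\beta_0\Phi$. By \eqref{eq:low} and the asymptotic normality of $Y_k$, for fixed $T$ and $x$,
\[
(K_T*V_k)(x)/M_k\to(K_T*V)(x).
\]
Convolution with $K_T$ does not increase the norm. Letting $T\to\infty$ gives $\liminf d_k/M_k\ge\|V\|$.

Linear independence gives $\|V\|>0$. Along this subsequence, therefore,
\begin{equation}\label{eq:rigid}
a\le M_k=O(d_k)=O(k^{1-n}).
\end{equation}
Since $k^{n-1}|a_{2n}|\to\Lambda$, it follows that $\beta_{2n}\ne0$. By the definition of $\gamma_n$,
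\[
\liminf\frac{d_k}{|a_{2n}|}\ge\frac{\|V\|}{|\beta_{2n}|}\ge\gamma_n .
\]
Hence $\lim k^{n-1}d_k\ge\gamma_n\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:rational}}\label{app:rational}

\subsubsection{Irrational ratio}
Let $q_m$ be the denominators of the continued fraction convergents of $\theta=\eps_2^*/\eps_1^*$. Then $\lat{q\theta}\ge1/(2q_m)$ for $1\le q<q_m$ \cite[Chapter~I]{schmidt}. For $k=q_m^3$ and large $m$, it follows that $Q(k^{-1/2}\log k)\ge k^{1/3}$. By \eqref{eq:high2}, $I_k(g^*)=O(k^{-7/6})$. Along these $k$, \eqref{eq:lin} gives $k\|f^{\otimes k}-(g^*)^{\otimes k}\|\to\|H_4\|\Lambda$.

\subsubsection{Rational ratio}
Suppose that $\liminf k\,\cE_2(f,k)<\infty$, and take the final subsequence of Appendix~\ref{app:lower}. By \eqref{eq:rigid}, the first three cumulants of $g_k^\circ$ differ from those of $g^*$ by $O(k^{-1/2})$. By Lemma~\ref{lem:quad}(c), its levels satisfy $\beps^{(k)}-\beps^*=O(k^{-1/2})$.

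Choose $t_*>0$ with $t_*\beps^*\in2\pi\Z^2$. Pass to a subsequence on which $v_k=t_*\sqrt k(\beps^{(k)}-\beps^*)$ converges to some $v$. Since $S_k'=\beps^{(k)}\cdot N$ with $N\in\Z^2$,
\[
e^{it_*S_k'}=\zeta_k\exp\bigl(iv_k\cdot(N-\E N)/\sqrt k\bigr)
\]
for constants $\zeta_k$ of modulus $1$. The vector $N$ is a sum of bounded i.i.d.\ vectors whose law converges, and $a_1\to0$. By the central limit theorem, $\bigl(v_k\cdot(N-\E N)/\sqrt k,\,Y_k,\,U\bigr)$ converges in law to $(W,Z,U)$. Here $(W,Z)$ is a centered Gaussian vector independent of $U$.

Let $w_k(x)=\exp(it_*\sigma\sqrt k\,x-x^2/2)$. We will use $e^{-x^2/2}=\int e^{isx}\,d\Phi(s)$. For $Y_k$,
\[
|\E w_k(Y_k)|\to\frac{|\E e^{iW-Z^2/2}|}{|1+it_*|}
=\frac1{|1+it_*|}\int e^{-\operatorname{Var}(W+sZ)/2}\,d\Phi(s)>0 .
\]
For $X_k$, Cram\'er's condition and dominated convergence give
\[
|\E w_k(X_k)|\le\int\Bigl|\chi_f\Bigl(t_*+\frac s{\sigma\sqrt k}\Bigr)\Bigr|^k\,d\Phi(s)\to0 .
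\]
However, $\int|w_k'|=O(\sqrt k)$ and $d_k=O(1/k)$. By \eqref{eq:test}, the two expectations differ by $O(k^{-1/2})$, a contradiction. \qed

\begin{thebibliography}{99}
\bibitem{cns} C. Cadir, S. Najib, and Y. Y. Shkel, ``Composition theorems for multiple differential privacy constraints,'' arXiv:2603.20968, 2026.
\bibitem{cns2} C. Cadir, S. Najib, and Y. Y. Shkel, ``Hypothesis testing methods for differential privacy compositions,'' arXiv:2612.06617, 2026.
\bibitem{drs} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' \emph{J. R. Stat. Soc. B}, vol.~84, 2022. Full version: arXiv:1905.02383.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
\bibitem{dkmmn} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, ``Our data, ourselves: Privacy via distributed noise generation,'' in \emph{Proc. EUROCRYPT}, 2006.
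\bibitem{kov} P. Kairouz, S. Oh, and P. Viswanath, ``The composition theorem for differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{gi} E. Ghazi and I. Issa, ``Total variation meets differential privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~5, 2024.
\bibitem{zheng} Q. Zheng, J. Dong, Q. Long, and W. J. Su, ``Sharp composition bounds for Gaussian differential privacy via Edgeworth expansion,'' arXiv:2003.04493, 2020.
\bibitem{wang} H. Wang et al., ``Edgeworth accountant: An analytical approach to differential privacy composition,'' arXiv:2206.04236, 2022.
\bibitem{glw} S. Gopi, Y. T. Lee, and L. Wutschitz, ``Numerical composition of differential privacy,'' arXiv:2106.02848, 2021.
\bibitem{dots} V. Doroshenko, B. Ghazi, P. Kamath, R. Kumar, and P. Manurangsi, ``Connect the dots: Tighter discrete approximations of privacy loss distributions,'' arXiv:2207.04380, 2022.
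\bibitem{esseen} C.-G. Esseen, ``Fourier analysis of distribution functions,'' \emph{Acta Math.}, vol.~77, 1945.
\bibitem{bobkov} S. G. Bobkov, ``Central limit theorem and Diophantine approximations,'' arXiv:1706.09643, 2017.
\bibitem{df} D. Dolgopyat and K. Fernando, ``An error term in the central limit theorem for sums of discrete random variables,'' \emph{Int. Math. Res. Not.}, 2023.
\bibitem{ms} L. Mattner and I. Shevtsova, ``An optimal Berry--Esseen type theorem for integrals of smooth functions,'' arXiv:1710.08503, 2017.
\bibitem{zdw} Y. Zhu, J. Dong, and Y.-X. Wang, ``Optimal accounting of differential privacy via characteristic function,'' arXiv:2106.08567, 2021.
\bibitem{saddle} W. Alghamdi et al., ``The saddle-point accountant for differential privacy,'' arXiv:2208.09595, 2022.
\bibitem{ks} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
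\bibitem{schmidt} W. M. Schmidt, \emph{Diophantine Approximation}, Lecture Notes in Mathematics 785. Springer, 1980.
\end{thebibliography}

\end{document}
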